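# The Best Attainable Accuracy of Cluster-Robust Tests: with a Proof that the Wild Bootstrap Is Rate-Optimal for Tail Exponents between Two and Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conventional cluster-robust (CR) inference can fail when cluster sizes follow a power law with exponent $\beta<2$. We ask how accurate any test can be for a given $\beta$. Consider $G$ i.i.d. clusters of possibly informative sizes, whose scores and Gram matrices have tail exponent at least $\beta$. We study two-sided tests of one linear restriction on the OLS estimand, with local power close to that of the $t$-test. For every $\beta>2$, the smallest worst-case gap between the null rejection probability and the nominal level is of exact order $G^{2-\beta}$. For $1<\beta\le2$, the gap cannot vanish. For $2<\beta<3$, the CR $t$-test has a gap of order $G^{1-\beta/2}$. In this range, if the scores have a small continuous component, the null-imposed Rademacher wild cluster bootstrap squares that gap. It is thus rate-optimal, without any symmetry assumption. A new randomized test attains the optimal rate for all $\beta>2$ and needs no continuity.

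## 1 Introduction

Sasaki and Wang (2022) observe that cluster sizes often follow a power law, and that CR inference can break down when its exponent $\beta$ is below two. Their Hill plots cannot tell on which side of two the exponent lies in several well-known data sets.

Three questions follow. If $\beta$ is somewhat above two, how accurate is the conventional test? Does the wild cluster bootstrap, the standard remedy for unequal clusters, do better? And is the threshold at two a defect of particular methods, or a limit on all of them?

We answer these questions for i.i.d. clusters whose sums have tails bounded by a multiple of $x^{-\beta}$. Within-cluster dependence is unrestricted, and cluster size may be related to the errors. The *error* of a test is the largest absolute gap between its null rejection probability and its nominal level over this class. Table 1 lists the results for two-sided tests of one restriction on the OLS estimand.

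| Test | Order of the error | Range |
|---|---|---|
| Any test with nearly the usual local power | at least $\min\{1,G^{2-\beta}\}$ | $\beta>1$ |
| CR $t$-test | $G^{1-\beta/2}$ | $2<\beta<3$ |
| Jackknife $t$-test; pairs bootstrap-$t$ at levels below $1/e$ | at least $G^{1-\beta/2}$ | $\beta>2$ |
| Wild cluster bootstrap-$t$ | $G^{2-\beta}$ | $2<\beta<3$ |
| New randomized test | $G^{2-\beta}$ | $\beta>2$ |

*Table 1. The upper bounds in the second and fourth rows assume that the scores have a continuous component.*

The threshold at two is therefore the point where the exponent of an exact minimax rate reaches zero. Between two and three, a method already in common use attains that rate.

The reason is as follows. A cluster large enough to move the $t$-statistic appears with probability of order $G^{1-\beta/2}$, and one such cluster distorts the conventional test. The wild bootstrap reproduces the magnitude of that cluster's score and misrepresents only the distribution of its sign. A two-sided test is unchanged when all signs are reversed, so it takes two asymmetric clusters to distort it.

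## 2 Relation to the Literature

Chiang, Sasaki and Wang (2023) extend Sasaki and Wang (2022). Within stable domains of attraction, they characterize when the CR $t$-statistic is asymptotically normal, and they propose subsampling for the other cases. Kojevnikov and Song (2023) prove impossibility results for large clusters. These papers concern first-order validity, while we study the rate of the error.

The wild cluster bootstrap is due to Cameron, Gelbach and Miller (2008). MacKinnon and Webb (2017) find in simulations that it works well with very unequal clusters. Its known theoretical advantages rest largely on exact or limiting symmetry (Davidson and Flachaire, 2008; Cavaliere, Georgiev and Taylor, 2013; Canay, Santos and Shaikh, 2021). Under high-order moment conditions, Djogbenou, MacKinnon and Nielsen (2019) find that it gives no refinement for two-sided tests when the scores are skewed. We show that with heavy tails it does give one, and that this refinement is the best possible.

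Gafarov and Ura (2026) obtain an error of $o(1/G)$ by an analytic correction. They allow heterogeneous clusters, and assume sixteen score moments and an Edgeworth expansion. For i.i.d. clusters, our randomized test has error $o(1/G)$ as soon as $\beta>3$. The preprint arXiv:2612.33613 shows that five wild bootstrap rules for self-normalized means have worst-case error at least of order $n^{1-q/2}$ under $q\in[3,6]$ moments. Our results show that this order is not a barrier for two-sided tests in general.

The closest minimax analysis is by Hall and Jing (1995), who study the best uniform coverage error of one-sided intervals for a mean under moment bounds. See also Calonico, Cattaneo and Farrell (2022). For Student's statistic itself, the rate $G^{1-\beta/2}$ is known from Bentkus and Götze (1996) and Hall and Wang (2004).

We borrow several techniques. The lower bound quantifies the contamination argument of Bahadur and Savage (1956). The bootstrap proof integrates by parts in a continuous component of the data, as in Bally and Caramellino (2016). The new test is a nonparametric relative of the differential-operator construction of similar tests by Wijsman (1958), and it uses a product familiar from McLeish (1974).

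## 3 Review of Cluster-Robust Tests

Let $(N_g,X_g,Y_g)$, $g=1,\dots,G$, be i.i.d., where $X_g$ is $N_g\times k$ and $k$ is fixed. Write
$$
Y_g=X_g\theta+U_g,\qquad \Xi_g=X_g'X_g,\qquad S_g=X_g'U_g,\qquad Q=\mathbb E[\Xi_g].
$$
The coefficient $\theta$ is the OLS estimand, defined by $\mathbb E[S_g]=0$. For a unit vector $r$, we test $H_0:r'\theta=0$ at a fixed level $\alpha\in(0,1)$. Other null values reduce to this one by shifting $Y_g$.

Let $\hat\theta$ be the OLS estimator and $\hat S_g=X_g'(Y_g-X_g\hat\theta)$. The CR statistic is
$$
t=\frac{r'\hat\theta}{(r'\hat Vr)^{1/2}},\qquad
\hat V=\Big(\sum_g\Xi_g\Big)^{-1}\Big(\sum_g\hat S_g\hat S_g'\Big)\Big(\sum_g\Xi_g\Big)^{-1}.
$$
The CR $t$-test rejects if $|t|>z_\alpha:=\Phi^{-1}(1-\alpha/2)$. The jackknife test replaces $\hat V$ by $\sum_g(\hat\theta_{-g}-\hat\theta)(\hat\theta_{-g}-\hat\theta)'$, where $\hat\theta_{-g}$ omits cluster $g$. The pairs bootstrap-$t$ compares $|t|$ with its recentered analogue in resamples of whole clusters.

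For the wild cluster bootstrap, let $\tilde\theta$ be the least squares estimator under $H_0$. Draw independent fair signs $\varepsilon_g$, set $Y_g^*=X_g\tilde\theta+\varepsilon_g(Y_g-X_g\tilde\theta)$, and compute $t^*$ from these data. The test rejects if
$$
\hat p:=\mathbb P^*(|t^*|\ge|t|)\le\alpha,
$$
where $\mathbb P^*$ refers to the signs. Any convention may be used when a statistic is undefined.

Throughout, $|\cdot|$ is the Euclidean or Frobenius norm, $L_g=(|\Xi_g|^2+|S_g|^2)^{1/2}$, $w=Q^{-1}r$, and $Z\sim\mathcal N(0,1)$. Fix $\beta>1$ and a constant $K$.

**Assumption 1.**

1. $\mathbb P(L_g>x)\le Kx^{-\beta}$ for all $x\ge1$.
2. $|\theta|\le K$, the eigenvalues of $Q$ are at least $1/K$, and $\sigma^2:=\mathbb E[(w'S_g)^2]\ge1/K$.

Power-law cluster sizes imply Part 1 for a suitable $K$. Suppose that $\mathbb P(N_g>x)\le Cx^{-\beta}$, and that individual regressors and errors have bounded moments of order $2b$ given $N_g$, for some $b>\beta$. Minkowski's inequality gives $\mathbb E[L_g^b\mid N_g]\le CN_g^b$ under any within-cluster dependence. Hence $\mathbb P(L_g>x)\le\mathbb E\min\{1,C(N_g/x)^b\}\le Cx^{-\beta}$.

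**Assumption 2.** The law of $(\Xi_g,S_g)$ is a mixture that gives weight at least $1/K$ to the law of a pair $(\Xi,\,S^\circ+\zeta v)$. Here $\zeta$ is uniform on $[-1,1]$ and independent of $(\Xi,S^\circ,v)$, and $|\Xi|,|S^\circ|,|v|\le K$ and $|w'v|\ge1/K$.

This assumption excludes lattice effects and allows discrete regressors. It holds if, in a fixed fraction of clusters with bounded data, one error $U_{gi}$ has a conditional density bounded below on an interval, with $|w'X_{gi}|$ bounded away from zero.

Let $\mathcal P_\beta$ be the set of laws satisfying Assumption 1, and let $\mathcal P_\beta^c$ be the subset that also satisfies Assumption 2. For a possibly randomized test $\varphi_G\in[0,1]$, define
$$
\operatorname{Err}(\varphi_G;\mathcal P)=\sup\big\{|\mathbb E_P\varphi_G-\alpha|:\ P\in\mathcal P,\ r'\theta=0\big\}.
$$

## 4 A Limit on the Accuracy of Every Test

A test that ignores the data has no error, so a lower bound must involve power. We require power only in one Gaussian benchmark,
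$$
N_g=k,\qquad X_g=I_k,\qquad Y_g\sim\mathcal N(xr/\sqrt G,\,I_k). \tag{1}
$$
Let $\pi_G(x)$ be the rejection probability of $\varphi_G$ in (1). It is a smooth function of $x$. For the $t$-test it converges to $\pi_*(x)=\mathbb P(|x+Z|>z_\alpha)$.

From now on, $K$ is at least a constant $K_0(k,\beta)$, so that the classes contain (1) and the perturbations of it used below.

**Theorem 1.** *Let $\beta>1$ and let $j\ge1$ be an integer. If a sequence of tests satisfies $\liminf_G|\pi_G^{(j)}(0)|>0$, then for some $c>0$ and all large $G$,*
$$
\operatorname{Err}(\varphi_G;\mathcal P^c_\beta)\ge c\min\{1,\,G^{j(1-\beta/2)}\}.
$$
*There is $\epsilon_0>0$, depending only on $\alpha$, such that the condition holds with $j=2$ whenever*
$$
\limsup_G\sup_{|x|\le1}|\pi_G(x)-\pi_*(x)|\le\epsilon_0 .
$$

Appendix A.1 contains the proof.

**Remark 1 (Informative Cluster Sizes).** In the least favorable laws, individual observations are Gaussian or bounded, and only $N_g$ has a heavy tail. However, $\mathbb E[S_g\mid N_g]\neq0$. The weighted estimator of Sasaki and Wang (2022) removes the heavy tail, but in such laws it targets a different coefficient. Theorem 1 gives the price of keeping the OLS estimand when sizes may be informative.

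**Remark 2 (One-Sided Tests).** The case $j=1$ shows that no test whose local power has nonzero slope at the null can improve on $G^{1-\beta/2}$.

The usual two-sided procedures are no more accurate than this one-sided bound.

**Proposition 1.** *Let $\beta>2$. Consider the CR $t$-test, the jackknife $t$-test and, if $\alpha<1/e$, the pairs bootstrap-$t$. Each satisfies $\operatorname{Err}(\varphi_G;\mathcal P_\beta^c)\ge cG^{1-\beta/2}$ for some $c>0$ and all large $G$. If $\beta<3$, the CR $t$-test also satisfies $\operatorname{Err}(\varphi_G;\mathcal P_\beta^c)=O(G^{1-\beta/2})$.*

Appendix A.4 contains the proof. The error counts deviations in both directions. In the example behind this proposition, the 5% tests lose rejection probability.

## 5 The Wild Cluster Bootstrap Squares the Error

**Theorem 2.** *Let $2<\beta<3$, and let $\varphi_G$ be the wild cluster bootstrap test of Section 3. There are constants $0<c<C<\infty$, depending only on $(\alpha,\beta,k,K)$, such that for all large $G$,*
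$$
cG^{2-\beta}\le\operatorname{Err}(\varphi_G;\mathcal P_\beta^c)\le CG^{2-\beta}.
$$

Appendix A.2 contains the proof. The theorem covers the studentized test with nuisance regressors, as used in practice. It allows arbitrary skewness and does not require $\mathbb E[U_g\mid X_g]=0$.

An Edgeworth expansion is not available, since third moments may be infinite. Instead, we reverse the sign of each score with probability $(1-\rho)/2$. The actual law corresponds to $\rho=1$. At $\rho=0$ the scores are symmetric and the test is nearly exact. The rejection probability is an even function of $\rho$, so its change is governed by its second derivative. After truncation and smoothing, each derivative contributes a factor $G^{1-\beta/2}$.

## 6 A Proposal That Is Rate-Optimal for Every Exponent above Two

For $\beta>3$, the bound $G^{2-\beta}$ is smaller than the $1/G$ skewness term found by Djogbenou, MacKinnon and Nielsen (2019). A different idea is needed. We choose the desired power function first and estimate it without bias. We then use the estimate as the probability of rejection.

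Call a nonconstant real function $f$ a *profile* if:

- $f(x)=\int e^{iux}\nu(du)$ for a finite complex measure $\nu$ with compact support;
- $\delta\le f\le1-\delta$ for some $\delta>0$;
- $\mathbb Ef(Z)=\alpha$.

Its power function is $\pi_f(x)=\mathbb Ef(x+Z)$. Let $j$ be the order of the zero of $\pi_f-\alpha$ at the origin. Taylor's formula gives
$$
\pi_f(x)=\alpha+x^jh(x),\qquad h(x)=\int_0^1\frac{(1-s)^{j-1}}{(j-1)!}\,\pi_f^{(j)}(sx)\,ds=\int e^{iux}\nu_h(du),
$$
where $\nu_h$ is again a finite measure with compact support.

The null hypothesis is a polynomial restriction on means. Indeed, $D(Q,b)=r'\operatorname{adj}(Q)\,b$ satisfies $D(Q,Q\theta)=\det(Q)\,r'\theta$. Given a small constant $\eta>0$, the test has four steps.

1. Stack $(\Xi_g,X_g'Y_g)$ in a vector. Let $W_g$ be this vector if its norm is at most $\eta\sqrt G$, and zero otherwise.
2. Use the first $m=\lceil G/\log G\rceil$ clusters as a pilot, and set $n=G-2m$. Let $\tilde\mu$ be the pilot mean of $W_g$, and $\tilde\sigma^2$ the pilot variance of $\nabla D(\tilde\mu)'W_g$. Define the polynomial $p(\Delta)=\sqrt n\,D(\tilde\mu+\Delta/\sqrt n)/\tilde\sigma$, and let $\ell(\Delta)=\ell_0+a'\Delta$ be its affine part.
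3. Draw $M\sim\text{Poisson}(n)$. Set $V_g=(W_{m+g}-\tilde\mu)/\sqrt n$ and
$$
\Lambda(z)=\prod_{g=1}^M(1+z'V_g),\qquad
\varphi^\circ=\alpha+\operatorname{Re}\int e^{iu\ell_0}\,\big[p(\nabla_z)^j\Lambda\big](iua)\,\nu_h(du).
$$
4. Reject if $|D(G^{-1}\sum_gW_g)|>G^{-1/4}$. Otherwise reject with probability $\varphi^\circ$, clipped to $[0,1]$. If $\tilde\sigma=0$ or $M>G-m$, use $\alpha$ in place of $\varphi^\circ$.

The first rule in Step 4 serves only to make the test consistent against fixed alternatives.

**Theorem 3.** *Let $f$ be a profile of order $j$. If $\eta$ is small enough, depending only on $(f,k,K)$, then for every $\beta>2$ this test satisfies*
$$
\operatorname{Err}(\varphi_G;\mathcal P_\beta)=O\big(G^{j(1-\beta/2)}\big).
$$
*Along any sequence in $\mathcal P_\beta$ with $\sqrt G\,r'\theta/\sigma\to x\in\mathbb R$, its rejection probability converges to $\pi_f(x)$.*

Appendix A.3 contains the proof. The test does not use $\beta$, and Assumption 2 is not needed.

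To approach the usual power, let $f_1$ be the convolution of $\mathbf 1\{|x|>z_\alpha\}$ with a narrow Fejér kernel, and put $f=\alpha+(1-\delta')\{f_1-\mathbb Ef_1(Z)\}$. Take $\delta'$ small and then the kernel narrow. This gives an even profile of order two, with $\pi_f$ uniformly as close to $\pi_*$ as desired. Theorems 1 and 3 now yield the main conclusion.

**Corollary 1.** *Let $\beta>2$ and $0<\epsilon\le\epsilon_0$. Among sequences of tests with $\limsup_G\sup_{|x|\le1}|\pi_G(x)-\pi_*(x)|\le\epsilon$, the best attainable order of the error is exactly $G^{2-\beta}$. This holds over both $\mathcal P_\beta$ and $\mathcal P_\beta^c$.*

**Remark 3 (Accuracy versus Power).** Profiles of every order exist: take $\pi_f(x)=\alpha+c\sin^jx$ with $c$ small. Theorems 1 and 3 match for each $j$. An error of smaller order than $G^{2-\beta}$ is thus possible, but only if local power has neither slope nor curvature at the null.

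## 7 Summary and Discussions

For two-sided tests on the OLS estimand with nearly the usual local power, a tail exponent $\beta>2$ permits an error of order $G^{2-\beta}$ and no smaller. For $2<\beta<3$ and scores with a continuous component, the wild cluster bootstrap attains this rate. The conventional test, the jackknife and the pairs bootstrap do not at the usual levels.

These results concern rates. We have not evaluated the constants or run simulations. The randomized test establishes what is attainable, and we do not recommend it for samples of fifty clusters. For $1<\beta\le2$, Theorem 1 rules out tests that have nearly the usual power and are asymptotically exact uniformly over our class. It does not rule out conservative tests, or tests such as subsampling that rely on further regularity of the tail.

# Appendix

Write $\lambda=G^{1-\beta/2}$, and take $G$ large. The constants $c,C>0$ may change between lines and are uniform over the class considered. A quantity is *negligible* if it is smaller than every power of $1/G$. Other notation is local to each proof.

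We use the inequalities of Hoeffding, Bernstein and Rosenthal, and the following two standard results.

*Bennett's inequality.* Consider a sum of independent terms in $[0,B]$, or a compound Poisson sum of such terms. If the sum of the squared terms has expectation at most $v$, then the sum exceeds its mean by $x$ with probability at most $(ev/(xB))^{x/B}$.

*Esseen's inequality* (Feller, 1971, Section XVI.3). Let two laws have characteristic functions $\psi_1,\psi_2$, and let the second have a density bounded by $B$. For any $U>0$, their Kolmogorov distance is at most $C\int_{-U}^U|\psi_1-\psi_2|\,|u|^{-1}du+CB/U$.

## A Proofs

### A.1 Proof of Theorem 1

Fix $y\ge1$, and let $m=\lceil y\sqrt G\rceil$ and $y_G=m/\sqrt G$. For $s\in[0,1]$, define $p$ by $p/(1-p)=s/G$. Let $P_s$ be the following law.

- With probability $1-p$, the cluster is drawn from (1) with $x=-sy_G$.
- With probability $p$, it is *large*: it consists of $m$ stacked copies of the block $X=I_k$, $Y=r$.

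Then $\mathbb E[X_g'Y_g]=\{-(1-p)sm/G+pm\}r=0$, so $\theta=0$. Also $Q=(1+o(1))I_k$.

The Gaussian clusters supply Assumptions 1.2 and 2, with $v=r$, once $K\ge K_0$. A large cluster has $L_g=m\sqrt{k+1}$, so Assumption 1.1 holds if $p(m\sqrt{k+1})^\beta\le1$. Hence $P_s\in\mathcal P_\beta^c$ for $0\le s\le c(y)\min\{1,\lambda\}$.

Let $\pi_{G,l}(x)$ be the rejection probability given that $l$ clusters are large and the others follow (1). Thus $\pi_{G,0}=\pi_G$. Differentiating the Gaussian likelihood gives $|\pi_{G,l}^{(i)}|\le\sqrt{i!}$. The rejection probability under $P_s$ is
$$
R(s)=\sum_l b_l(s)\,\pi_{G,l}(-sy_G),\qquad b_l(s)=\binom Gl\Big(\frac sG\Big)^l\Big(1+\frac sG\Big)^{-G}.
$$
By Leibniz's rule, $\sum_l|b_l^{(i)}(s)|\le C_i$ on $[0,1]$. Since $b_l(0)=\mathbf 1\{l=0\}$,
$$
R^{(j)}(0)=(-y_G)^j\pi_G^{(j)}(0)+O(y^{j-1}),\qquad \sup_{[0,1]}|R^{(j+1)}|\le Cy^{j+1},
$$
with constants depending only on $j$.

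Choose $y$ so that $|R^{(j)}(0)|\ge1$ for all large $G$. Next let $d=c\min\{1,\lambda\}$, with $c$ so small that $P_s\in\mathcal P_\beta^c$ and $|R^{(j)}(s)|\ge1/2$ on $[0,jd]$. The $j$-th forward difference of $R-\alpha$ with step $d$ is at least $d^j/2$ in absolute value. It is also at most $2^j\operatorname{Err}(\varphi_G;\mathcal P_\beta^c)$. This proves the bound.

For the last claim, note that $\pi_G$ and $\pi_*$ have uniformly bounded third derivatives. Second differences with step $d\le1$ therefore give
$$
|\pi_G''(0)-\pi_*''(0)|\le Cd+4d^{-2}\sup_{|x|\le1}|\pi_G(x)-\pi_*(x)|.
$$
Since $\pi_*''(0)=2z_\alpha\Phi'(z_\alpha)>0$, it suffices to take $d$ and then $\epsilon_0$ small. ∎

### A.2 Proof of Theorem 2

In (1), the Lindeberg theorem gives $t\to_d\mathcal N(x,1)$ and, conditionally on the data, $t^*\to_d\mathcal N(0,1)$ in probability. So $\pi_G\to\pi_*$, uniformly on $[-1,1]$ by equicontinuity. The lower bound follows from Theorem 1.

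For the upper bound, fix a null law in $\mathcal P_\beta^c$. Put $\gamma=(3-\beta)/24$, so that $G^{6\gamma-1/2}\le\lambda$. Define
$$
s_g=S_g/\sqrt G,\qquad q_g=\Xi_g/G,\qquad y_g=L_g/\sqrt G,\qquad x_g=w's_g .
$$
Then $|s_g|\le y_g$ and $|q_g|\le y_g/\sqrt G$. Let $\mathbf s=\sum s_g$, $\hat Q=\sum q_g$, $\hat w=\hat Q^{-1}r$ and $V=\sum x_g^2$.

Under $H_0$, $\sqrt G(\tilde\theta-\theta)=M\mathbf s$ with $M=\hat Q^{-1}-\hat w\hat w'/(r'\hat w)$. Put $\tilde s_g=s_g-q_gM\mathbf s$, $\tilde x_g=\hat w'\tilde s_g$ and $\mathbf s^*=\sum\varepsilon_g\tilde s_g$. Then
$$
t=\frac{\hat w'\mathbf s}{\{\sum(\hat w's_g-\hat w'q_g\hat Q^{-1}\mathbf s)^2\}^{1/2}},\qquad
t^*=\frac{\sum\varepsilon_g\tilde x_g}{\{\sum(\varepsilon_g\tilde x_g-\hat w'q_g\hat Q^{-1}\mathbf s^*)^2\}^{1/2}}. \tag{2}
$$

Call a cluster *large* if $y_g>\eta$, where the constant $\eta\le1/2$ is chosen in Step 3. Since $2<\beta<3$, Assumption 1.1 gives
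$$
G\,\mathbb E[y_g^2]\le C,\qquad G\,\mathbb E[y_g^3;\,y_g\le\eta]+G\,\mathbb E[1+y_g^2;\,y_g>\eta]\le C\lambda. \tag{3}
$$
Two or more clusters are large with probability $O(\lambda^2)$. By (3), it suffices to prove two claims.

- **Case I.** Given that no cluster is large, the rejection probability is $\alpha+O(\lambda^2)$.
- **Case II.** Given that exactly one cluster is large, and given its data, the rejection probability is $\alpha+O(\lambda y_0^2)$. Here the large cluster is labeled $0$.

In Steps 1–4, sums run over the clusters that are not large. These are conditionally i.i.d.

**Step 1: Symmetrization and a good event.** Regard $\omega_g=(s_g,q_g,y_g^2,y_g^3)$ as a point of the convex set
$$
\mathcal O=\{|s|\le\eta\}\times\{q=q':|q|\le\eta/\sqrt G\}\times[0,\eta^2]\times[0,\eta^3].
$$
The four components are treated as separate variables when we differentiate.

Let $P_1$ be the law of $\omega_g$ given $y_g\le\eta$. For $\rho\in[-1,1]$, let $P_\rho$ be the law obtained by reversing the sign of $s_g$ with probability $(1-\rho)/2$. Then $P_\rho=P_0+\rho\nu$ for a signed measure $\nu$.

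For $\Psi\in C^3(\mathcal O)$, the integral $\int\Psi\,d\nu$ is the $P_1$-mean of the part of $\Psi$ that is odd in $s$. By Taylor's formula, that part equals $\nabla_s\Psi(0)'s_g+O\{\|\Psi\|_{C^3}(y_g^3+y_g^2/\sqrt G)\}$. Moreover $G|\mathbb E_1s_g|\le C\lambda$, by $\mathbb ES_g=0$ and (3). Hence
$$
G\Big|\int\Psi\,d\nu\Big|\le C\lambda\|\Psi\|_{C^3}. \tag{4}
$$

In Assumption 2 we may replace $v$ by $-v$ where needed, so that $(w'S^\circ)(w'v)\ge0$. The uniform density dominates a multiple of the density $f_0$ on $(1/2,1)$ proportional to $\exp\{-1/((\zeta-1/2)(1-\zeta))\}$.

Under every $P_\rho$, we can therefore label each cluster *smooth*, independently and with a fixed probability $p_0>0$. A smooth cluster has $S_g=S_g^\circ+\zeta_gv_g$, where $\zeta_g\sim f_0$ is independent of all other variables. Let $I$ be the set of smooth clusters. For $g\in I$,
$$
c\le\sqrt G|x_g|\le C,\qquad c\le\sqrt G\,y_g\le C. \tag{5}
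$$

Let $\mathcal E$ be the event on which
$$
|\hat Q-Q|\le G^{\gamma-1/2},\qquad|\mathbf s|\le G^\gamma,\qquad\sum y_g^2\le C_1,\qquad|I|\ge p_0G/2,
$$
$$
\sum_{g\in I}\sin^2(ux_g)\ge c\min\{u^2,G\}\quad\text{for all }|u|\le G^2. \tag{6}
$$
We claim that $P_\rho(\mathcal E^c)\le C\lambda^2$, with $C_1$ independent of $\eta$.

The conditions on $\hat Q$, $\mathbf s$ and $|I|$ fail with negligible probability, by Bernstein's inequality. By Bennett's inequality and (3), $\sum y_g^2$ exceeds its mean by one with probability at most $(C\lambda)^{1/\eta^2}=O(\lambda^2)$.

For $|u|\le c\sqrt G$, (6) follows from (5). For larger $|u|$, the characteristic function of $f_0$ at $2uw'v_g/\sqrt G$ is bounded away from one in modulus. Each term in (6) then has conditional mean at least $c$. Apply Hoeffding's inequality at the integers $u$, and note that the sum is $C\sqrt G$-Lipschitz in $u$. This proves the claim.

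On $\mathcal E$ we have $c_1\le V\le C$, with constants independent of $\eta$.

**Step 2: The bootstrap distribution.** Define
$$
\psi(u)=\prod_g\cos(ux_g),\qquad F(z)=\int_{|u|\le G^{1/4}}\frac{\sin(uz)}{\pi u}\,\psi(u)\,du,\qquad\kappa=G^{6\gamma-1/2}\sum_gy_g^3 .
$$
Work on $\mathcal E$, where $cG^{6\gamma-1}\le\kappa\le C\lambda$. By (6), $|\psi(u)|\le\exp(-c\min\{u^2,G\})$ for $|u|\le G^2$. So the reference variable $\sum\varepsilon_gx_g+Z/G$ has a bounded density, and its distribution function is $(1+F)/2+O(1/G)$.

We show that in Case I,
$$
\mathbb P^*(|t^*|\le z)=F(z\sqrt V)+o(\kappa)\qquad\text{uniformly in }G^{-1/4}\le z\le CG^\gamma, \tag{7}
$$
and that the same holds with a strict inequality.

Let $\tilde V=\sum\tilde x_g^2$, $\bar x_g=\tilde x_g(V/\tilde V)^{1/2}$ and $b_g=\tilde x_g\hat Q^{-1}q_g\hat w$. Then
$$
\sum\bar x_g^2=V,\qquad|\bar x_g-x_g|\le CG^{\gamma-1/2}y_g,\qquad|\tilde s_g|\le Cy_g,\qquad|b_g|\le Cy_g^2/\sqrt G .
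$$
The squared denominator of $t^*$ is $\tilde V-2B+O(|\mathbf s^*|^2/G)$, where $B=(\sum\varepsilon_gb_g)'\mathbf s^*$. Let $\bar B$ be $B$ without the terms whose two indices both lie in $I$. By Hoeffding's inequality, outside a negligible $\mathbb P^*$-event,
$$
|\mathbf s^*|\le G^\gamma,\qquad |B|\le G^{2\gamma-1/2},\qquad|B-\bar B|\le G^{2\gamma-1}.
$$

Put $L=\sum\varepsilon_g\bar x_g$ and $c_z=z\sqrt V/\tilde V=O(G^\gamma)$. Expanding the square root shows that $|t^*|>z$ is the event
$$
|L|+c_z\bar B>z\sqrt V+O(G^{5\gamma-1}).
$$
Reversing all signs maps $(L,\bar B)$ to $(-L,\bar B)$, and $|c_z\bar B|=o(z)$. It therefore suffices to show that $W=L+c_z\bar B$ is within $o(\kappa)$ of the reference variable in Kolmogorov distance. We use Esseen's inequality with $U=G^{1-4\gamma}$.

*Frequencies $|u|\le G^\gamma$.* Averaging over $\varepsilon_g$ first gives $|\mathbb E^*[\varepsilon_g\mathbf s^*e^{iuL}]|\le C(1+|u|)y_g$. Also $\mathbb E^*|B-\bar B|+\mathbb E^*\bar B^2\le C/G$. Hence
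$$
|\mathbb E^*e^{iuW}-\mathbb E^*e^{iuL}|\le C\{G^\gamma|u|(1+|u|)+G^{2\gamma}u^2\}\,G^{-6\gamma}\kappa .
$$

Next, interpolate linearly between $x_g^2$ and $\bar x_g^2$, and call the square roots of the interpolants $a_g$. With $\operatorname{sinc}x=\sin(x)/x$, the derivative of $\prod\cos(ua_g)$ along this path is
$$
-\frac{u^2}2\sum_g(\bar x_g^2-x_g^2)\{\operatorname{sinc}(ua_g)-\cos(ua_g)\}\prod_{h\ne g}\cos(ua_h).
$$
The cosine in braces may be inserted because $\sum(\bar x_g^2-x_g^2)=0$. Since $|\operatorname{sinc}x-\cos x|\le x^2$, we obtain $|\mathbb E^*e^{iuL}-\psi(u)|\le Cu^4G^{-5\gamma}\kappa$. These frequencies contribute $O(G^{-\gamma}\kappa)$ to Esseen's integral.

*Frequencies $G^\gamma<|u|\le U$.* Given the signs outside $I$, $W$ is affine in the signs in $I$. Outside a negligible event, its coefficients are $x_g+O(G^{2\gamma-1})$. By (6), the corresponding sum of squared sines is at least
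$$
\tfrac c2\min\{u^2,G\}-Cu^2G^{4\gamma-1}\ge\tfrac c4\min\{u^2,G\}.
$$
So both characteristic functions are negligible. Since $1/U=o(\kappa)$, (7) follows.

The same argument with $b_g=0$ gives two further facts. First, (7) holds with $t^*$ replaced by $\sum\varepsilon_g\hat w's_g/\{\sum(\hat w's_g)^2\}^{1/2}$. Second, in both cases,
$$
\sup_z\Big|\mathbb P^*\Big(\sum\varepsilon_gx_g\le z\Big)-\frac{1+F(z)}2\Big|=o(\kappa). \tag{8}
$$

**Step 3: Smoothness of conditional rejection probabilities.** For $\tau\in[0,1]$, let
$$
t_\tau=\frac{\hat w'\mathbf s}{\{\sum(\hat w's_g)^2-2\tau\sum(\hat w's_g)(\hat w'q_g\hat Q^{-1}\mathbf s)\}^{1/2}} .
$$
In Case I, put $T=t_\tau\sqrt V$ and $x_0=0$. In Case II, put $T=w'\mathbf s$, and let $x_0=w's_0$, which is a constant. In both cases, set
$$
A=\tfrac12\{F(T)+F(T+2x_0)\}.
$$

Let $\chi\in[0,1]$ be a smooth function of $(\hat Q,\sum y_g^2,V,\mathbf s/G^\gamma)$ with bounded derivatives. Take it even in $\mathbf s$, equal to one on $\mathcal E$, and supported where
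$$
|\hat Q-Q|\le c_2,\qquad\sum y_g^2\le2C_1,\qquad V\ge c_1/2,\qquad|\mathbf s|\le2G^\gamma .
$$
Choose $c_2$ small, independently of $\eta$. Then on this support the denominator of $t_\tau$ is bounded away from zero, and $\hat w'v_g/w'v_g\ge1/2$ for $g\in I$.

For $a\in[(1-\alpha)/2,\,1-\alpha/2]$, let $H$ be a smooth nondecreasing function equal to $0$ below $a$ and to $1$ above $a+1/G$. Take its derivatives to be bounded by powers of $G$. For $\xi\in[-1,1]$, define
$$
J(\rho,\tau,\xi)=\mathbb E_\rho\big[\chi\,\{H(A+\xi\kappa)+H(-A+\xi\kappa)\}\big].
$$

Freeze $\omega_1,\omega_2\in\mathcal O$, and let $I$ now refer to the other clusters. With $e_g=\operatorname{sign}(w'v_g)$, define
$$
\partial=G^{-1/2}\sum_{g\in I}e_g\,\frac{\partial}{\partial\zeta_g}.
$$
Consider derivatives formed from $\partial$ and the coordinates of $(\omega_1,\omega_2)$. Call a function *regular* if, on the support of $\chi$, it and each such derivative are bounded by a power of $G$, and by $C(1+|\mathbf s|)^C$ when $|I|\ge p_0G/2$.

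**Lemma 1.** *If $\eta$ is small enough, then for every regular $\Gamma$ and every $l\ge0$, the function*
$$
(\omega_1,\omega_2)\mapsto\mathbb E_\rho\big[\chi\,\Gamma\,H^{(l)}(\pm A+\xi\kappa)\mid\omega_1,\omega_2\big]
$$
*and its derivatives of any fixed order are bounded, uniformly in $G,\rho,\tau,\xi,a$ and $x_0$.*

*Proof.* The event $|I|<p_0G/2$ has exponentially small probability and can be discarded. Work on the support of $\chi$.

We have $\partial s_g=e_gv_g/G$ for $g\in I$. Thus $\partial\mathbf s$ is bounded, $\partial\hat Q=0$, and $\partial(\hat w'\mathbf s)\ge c$. Applied to $\sum s_gs_g'$, $\sum q_g\otimes s_g$, $\sum y_g^2$ or $\kappa$, the operator $\partial$ gives $O(G^{-1/2})$. The variable $T$ is a smooth function of these sums and of $(\mathbf s,\hat Q)$, with derivatives of polynomial growth in $\mathbf s$. So $T$, $\kappa$ and $\chi$ are regular, and $\partial T\ge c$.

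For $|u|\le G^{1/4}$, (5) gives $|\psi(u)|\le e^{-cu^2}$, even after a bounded number of factors is deleted. A derivative in $\omega_1$ or $\omega_2$ acts on one factor of $\psi$. For $i\ge1$,
$$
\sum_{g\in I}|\partial^i\cos(ux_g)|\le CG^{-1/2}u^2(1+|u|)^i .
$$
Every derivative of $\sin(uT)\psi(u)$ contains a factor $u$, which cancels the $1/u$ in $F$. By Leibniz's rule, $F'(T)$ and the first derivatives of $A$ are regular, and
$$
\partial A=\tfrac12\{F'(T)+F'(T+2x_0)\}\,\partial T+O(G^{-1/2}).
$$

Furthermore, $|\psi(u)-e^{-Vu^2/2}|\le\min\{C\eta^2u^4,\,2e^{-cu^2}\}$. Hence, with constants independent of $\eta$,
$$
F(z)=2\Phi(z/\sqrt V)-1+O(\eta),\qquad F'(z)=2V^{-1/2}\Phi'(z/\sqrt V)+O(\eta).
$$

Write $A_\pm=\pm A+\xi\kappa$. Where a derivative of $H$ at $A_\pm$ is nonzero, $|A|$ lies in $[(1-\alpha)/3,\,1-\alpha/3]$. If $|T|$ and $|T+2x_0|$ were both large, $A$ would be near $-1$, $0$ or $1$. So one of them is bounded. Fixing $\eta$ small, we conclude that $|\partial A_\pm|\ge c_3>0$ at such points.

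Let $\varrho$ be smooth and bounded, with bounded derivatives and $\varrho(x)=1/x$ for $|x|\ge c_3$. For $l\ge1$,
$$
H^{(l)}(A_\pm)=\varrho(\partial A_\pm)\;\partial\{H^{(l-1)}(A_\pm)\}.
$$
Integration by parts in the $\zeta_g$ gives
$$
\mathbb E[(\partial\Gamma_1)\Gamma_2]=-\mathbb E[\Gamma_1(\partial\Gamma_2+\Gamma_2\Upsilon)],\qquad\Upsilon=G^{-1/2}\sum_{g\in I}e_g(\log f_0)'(\zeta_g).
$$
There are no boundary terms, because $f_0$ vanishes to infinite order at its endpoints.

The derivatives of $\log f_0$ have all moments under $f_0$, and the first has mean zero. By Rosenthal's inequality, $\Upsilon$, each $\partial^i\Upsilon$, and $\mathbf s$ have bounded moments of all orders.

Now differentiate under the expectation in $(\omega_1,\omega_2)$, and integrate by parts until no derivative of $H$ remains. Each resulting term is $H(A_\pm)\in[0,1]$ times a variable with bounded mean absolute value. ∎

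**Step 4: Case I.** Take $a=1-\alpha$. On $\mathcal E$ we have $|t|\le CG^\gamma$ and $t=t_1+O(G^{3\gamma-1})$.

If $|t|\ge G^{-1/4}$, then (7) gives $1-\hat p=|A|+o(\kappa)$ at $\tau=1$. If $|t|<G^{-1/4}$, then $1-\hat p$ and $|A|$ are both $o(1)$. Since $1/G=o(\kappa)$,
$$
J(1,1,-1)-C\lambda^2\le P_1(\hat p\le\alpha)\le J(1,1,1)+C\lambda^2. \tag{9}
$$

Under $P_0$, condition on the $q_g$ and on the pairs $\{s_g,-s_g\}$. Then $|t_0|$ has exactly its sign-change distribution, say with distribution function $F_0$. Therefore
$$
P_0\{F_0(|t_0|-)\ge a\}\le\alpha\le P_0\{F_0(|t_0|)\ge a\}.
$$
The version of (7) for this distribution yields
$$
J(0,0,-1)-C\lambda^2\le\alpha\le J(0,0,1)+C\lambda^2. \tag{10}
$$
It remains to connect (9) and (10) by moving each argument of $J$.

*The argument $\xi$.* Since $\kappa$ is a sum over clusters, Lemma 1 and (3) give
$$
\Big|\frac{dJ}{d\xi}\Big|\le CG^{6\gamma-1/2}\cdot G\,\mathbb E_\rho[y_1^3]\le C\lambda^2 .
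$$

*The argument $\rho$.* Reversing all $s_g$ changes the sign of $A$ and preserves $\chi$. So $J(\rho,1,0)$ is an even polynomial in $\rho$. Its second derivative is $G(G-1)\iint\Psi\,d\nu\,d\nu$, where $\Psi(\omega_1,\omega_2)$ is the conditional mean of the integrand of $J$.

Lemma 1 bounds $\|\Psi\|_{C^6}$. Applying (4) in each variable shows that the second derivative is $O(\lambda^2)$. The first derivative vanishes at zero, so $|J(1,1,0)-J(0,1,0)|\le C\lambda^2$.

*The argument $\tau$.* The derivative $dA/d\tau=F'(T)\,dT/d\tau$ is the inner product of $\sum q_g\otimes s_g$ with a regular tensor. By Lemma 1,
$$
\frac{d}{d\tau}J(0,\tau,0)=G\,\mathbb E_0\langle q_1\otimes s_1,\Psi_1(\omega_1)\rangle
$$
for a uniformly Lipschitz function $\Psi_1$. Under $P_0$, only the part of $\Psi_1$ that is odd in $s_1$ contributes. The derivative is therefore at most $CG\,\mathbb E_0[|q_1||s_1|^2]\le C\lambda/\sqrt G\le C\lambda^2$ in absolute value.

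All four values of $J$ in (9) and (10) thus agree up to $O(\lambda^2)$. This proves Case I.

**Step 5: Case II.** We may assume that $\lambda y_0^2$ is below a small constant, since the claim is otherwise trivial. Put $d=G^{2\gamma-1/2}y_0^2\le\lambda y_0^2$.

Suppose that $\mathcal E$ holds for the other clusters. The full-sample quantities in (2) then satisfy
$$
|\hat w-w|\le CG^{\gamma-1/2}y_0,\qquad|\mathbf s|\le CG^\gamma y_0,\qquad\sum y_g^2\le Cy_0^2 .
$$
Outside a negligible $\mathbb P^*$-event, Hoeffding's inequality and the triangle inequality give two approximations.

- The numerators of $t$ and $t^*$ are $x_0+T+O(d)$ and $\varepsilon_0x_0+\sum_{g\neq0}\varepsilon_gx_g+O(d)$.
- Both denominators are $(x_0^2+V)^{1/2}+O(G^{-\gamma}d)$.

Here $T$ and $V$ exclude the large cluster. Since $|x_0+T|\le CG^\gamma(x_0^2+V)^{1/2}$, the event $|t^*|<|t|$ takes the form
$$
\Big|\varepsilon_0x_0+\sum_{g\ne0}\varepsilon_gx_g\Big|<|x_0+T|+O(d).
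$$
By (8) and the Lipschitz continuity of $F$,
$$
1-\hat p=|A|+O(d+\kappa)=|A|+O(\lambda y_0^2).
$$
Up to $O(\lambda^2)$, the rejection probability thus lies between the values of $J(1,0,0)$ at $a=1-\alpha\pm C\lambda y_0^2$.

Lemma 1 and one application of (4) give $|dJ/d\rho|\le C\lambda$. Under $P_0$, given the magnitudes $|x_g|$, the variable $|x_0+T|$ has exactly the law of $|x_0+\sum_{g\ne0}\varepsilon_gx_g|$. The argument for (10), now using (8), gives $J(0,0,0)=1-a+O(\lambda)$. This proves Case II and the theorem. ∎

### A.3 Proof of Theorem 3

Consider laws in $\mathcal P_\beta$ with $\sqrt G|r'\theta|$ bounded. Fix $0<\gamma<1/(4jk)$, and let $\delta_1>0$ be a small constant chosen in Step 3.

Put $\mu=\mathbb EW_g$. The tail bound and $|\theta|\le K$ give $|\mu-(Q,Q\theta)|\le C\lambda/\sqrt G$. Therefore
$$
\sqrt n\,D(\mu)=\sqrt n\det(Q)\,r'\theta+O(\lambda). \tag{11}
$$
By Bernstein's inequality, the first rule in Step 4 of the test applies with negligible probability. The event $M>G-m$ is also negligible. We define $\varphi^\circ$ on that event by extending the i.i.d. sequence of clusters.

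**Step 1: The pilot.** Differentiating $D$ gives
$$
\sigma_D^2:=\operatorname{Var}\{\nabla D(\mu)'W_g\}=\det(Q)^2\sigma^2+o(1).
$$
Put $\Delta=\sqrt n(\mu-\tilde\mu)$. Outside a negligible event,
$$
|\Delta|\le G^\gamma,\qquad\tilde\sigma^2\ge(1-\delta_1/2)\sigma_D^2 .
$$
The first bound follows from Bernstein's inequality. For the second, keep only the terms of $\tilde\sigma^2$ with $|W_g|$ below a large constant, and apply Hoeffding's inequality. Little is lost in expectation, because $\beta>2$ makes $|W_g|^2$ uniformly integrable.

Condition on such a pilot. Then $|\ell_0|\le CG^\gamma$ and $|a|\le C_0$, where $C_0$ depends only on $(k,K)$. Also $|V_g|\le3\eta$. The variable $v=\sum_{g\le M}(a'V_g)^2$ has mean at most $1+\delta_1$.

**Step 2: The exact mean.** Since $M$ is Poisson, $\mathbb E\Lambda(z)=\exp(n\,z'\mathbb EV_g)=e^{z'\Delta}$. Applying $p(\nabla_z)^j$ multiplies this by $p(\Delta)^j$. Hence
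$$
\mathbb E\varphi^\circ=\alpha+\Big(\frac{\sqrt n\,D(\mu)}{\tilde\sigma}\Big)^jh(\ell(\Delta)). \tag{12}
$$
The function $h$ is bounded. Under $H_0$, (11) shows that the right side is $\alpha+O(\lambda^j)$.

**Step 3: Clipping is rarely needed.** Split $\varphi^\circ=\varphi_1+\varphi_2$, where $\varphi_1$ is defined as $\varphi^\circ$ with $\ell^j$ in place of $p^j$.

For every smooth function $\Psi$,
$$
\alpha\Psi(0)+\int(-i)^j\Psi^{(j)}(u)\,\nu_h(du)=\int\Psi(u)\,e^{-u^2/2}\,\nu(du).
$$
Indeed, both sides are compactly supported distributions in $\Psi$, and they agree on the exponentials $e^{iux}$. Taking $\Psi(u)=e^{iu\ell_0}\Lambda(iua)$ gives
$$
\varphi_1=\operatorname{Re}\int e^{iu\ell_0-u^2/2}\prod_{g\le M}(1+iu\,a'V_g)\,\nu(du).
$$

Put $\hat x=\ell_0+\sum a'V_g$. Suppose that $v\le1+3\delta_1$ and that $\eta$ is small. Expanding the logarithm of the product yields
$$
\varphi_1=\int e^{iu\hat x-(1-v)u^2/2}\,\nu(du)+O(\eta).
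$$
If $v\le1$, the integral is the average of $f(\hat x+\sqrt{1-v}\,Z)$ over $Z$, so it lies in $[\delta,1-\delta]$. If $v>1$, it equals $f(\hat x)+O(\delta_1)$.

Choose $\delta_1$ and then $\eta$, depending only on $(f,k,K)$, so that
$$
v\le1+3\delta_1\ \Longrightarrow\ \varphi_1\in[\delta/2,\,1-\delta/2],\qquad\text{and}\qquad2j(3C_0\eta)^2\le\delta_1 .
$$

To bound $\varphi_2$, let $R=1+|\ell_0|+|\sum V_g|+(\sum|V_g|^2)^{1/2}$. Every $L^b$ norm of $R$ is $O(G^\gamma)$, so $R\le G^{2\gamma}$ outside a negligible event.

The inequality $|1+z|\le\exp(\operatorname{Re}z+|z|^2/2)$ gives $|\Lambda|\le Ce^{u^2v}$ on the polydisc of radius $1/R$ around $iua$. The polynomial $p^j-\ell^j$ has degree at most $jk$ in $(\ell_0,\Delta)$, and its coefficients are $O(G^{-1/2})$. Cauchy's estimates give
$$
|\varphi_1|\le Ce^{Cv},\qquad|\varphi_2|\le CG^{-1/2}R^{jk}e^{Cv}.
$$
Thus $\varphi^\circ\in[0,1]$ whenever $v\le1+3\delta_1$ and $R\le G^{2\gamma}$. The variable $v$ is compound Poisson with bounded terms and bounded mean, so its exponential moments are bounded. It follows that $\mathbb E[(\varphi^\circ)^2]\le C$.

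We finally bound $\mathbb P(v>1+3\delta_1)$. Let $\eta'>0$ be a constant used only in the proof. The number of terms with $|a'V_g|>\eta'$ is Poisson with mean $O(\lambda)$. It is below $2j$ except with probability $O(\lambda^{2j})$, and these terms then add at most $\delta_1$ to $v$.

The tail bound gives $n\,\mathbb E(a'V_g)^4\le CG^{-c}$, with $c>0$ depending only on $\beta$. By Bennett's inequality, the sum of the remaining terms exceeds its mean by $\delta_1$ with probability at most $(CG^{-c})^{\delta_1/\eta'^2}$. This is $O(\lambda^{2j})$ if $\eta'$ is small.

Hence $\mathbb P(\varphi_G\neq\varphi^\circ)=O(\lambda^{2j})$, apart from a negligible set of pilots. The Cauchy–Schwarz inequality gives $|\mathbb E\varphi_G-\mathbb E\varphi^\circ|=O(\lambda^j)$. Combining this with (12) and averaging over the pilot proves the error bound.

**Step 4: Local power.** Suppose that $\sqrt G\,r'\theta/\sigma\to x$. Uniform integrability gives $\tilde\sigma/\sigma_D\to_p1$. By (11), $p(\Delta)\to_px$. Also $p(\Delta)-\ell(\Delta)=O_p(G^{2\gamma-1/2})$. Equation (12) and Step 3 then give $\mathbb E\varphi_G\to\alpha+x^jh(x)=\pi_f(x)$. ∎

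### A.4 Proof of Proposition 1

Modify the law $P_s$ of Appendix A.1. Let the ordinary clusters follow (1) with $x=0$, and multiply the outcomes of each large cluster by one fair sign. This is a null law in $\mathcal P_\beta^c$ for $s\le c(y)\lambda$.

Let $R_l$ be the rejection probability given $l$ large clusters. It does not depend on $s$, and
$$
R(s)-R(0)=s(R_1-R_0)+O(s^2).
$$
For all three tests, $R_0\to\alpha$. The lower bound follows if $R_1$ stays away from $\alpha$ for some fixed $y$.

Given one large cluster, $|t|\to_d|y+Z|/\sqrt{1+y^2}$. The jackknife statistic has the same limit, because $\hat\theta-\hat\theta_{-g}=(\sum_{h\ne g}\Xi_h)^{-1}\hat S_g$ and every cluster's share of $\sum\Xi_h$ vanishes.

As $y\to\infty$, the limiting rejection probability tends to $0$, $1/2$ or $1$, according to whether $z_\alpha>1$, $z_\alpha=1$ or $z_\alpha<1$. In no case does this equal $\alpha$.

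A pairs resample omits the large cluster with probability tending to $1/e$. On that event, the bootstrap statistic converges in absolute value to $|Z-y|$. If $\alpha<1/e$ and $y$ is large, the bootstrap critical value therefore exceeds $2$ with probability tending to one. Hence $\limsup R_1\le\mathbb P(|y+Z|>2\sqrt{1+y^2})<\alpha$ for large $y$.

For the upper bound, let $2<\beta<3$ and use the notation of Appendix A.2. With probability $1-O(\lambda)$, no cluster is large and $\mathcal E$ holds. By (2), we then have $t=\sum x_g/\sqrt V+O(G^{2\gamma-1/2})$, and the remainder is $O(\lambda)$.

Bentkus and Götze (1996) bound the Kolmogorov distance from $\Phi$ of Student's statistic for $G$ i.i.d. copies of a standardized variable $X$ by
$$
C\,\mathbb E\big[X^2;\,|X|>\sqrt G\big]+CG^{-1/2}\,\mathbb E\big[|X|^3;\,|X|\le\sqrt G\big].
$$
The same bound holds for the self-normalized sum, which is a monotone transformation of Student's statistic. For $X=w'S_g/\sigma$, the bound is $O(\lambda)$ by Assumption 1. This completes the proof. ∎
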